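\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\Lg{\mathcal{L}}
\def\Tr{\mathrm{Tr}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\fs{\mathsf{s}}\def\fk{\mathsf{k}}\def\fd{\mathsf{d}}
\def\fS{\mathsf{S}}\def\fK{\mathsf{K}}\def\fD{\mathsf{D}}

\title{Matrix Recovery from Rank-One Projections\\ with Log-Concave Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a rank-$r$ symmetric $p\times p$ matrix from rank-one projections when the feature vectors follow an arbitrary isotropic log-concave distribution. We give a \emph{proper}, linearly convergent algorithm that uses $O(pr^2)$ samples, needs no knowledge of the distribution, and runs in nearly linear time for fixed $r$, whatever the condition number. Although $O(pr)$ samples determine the matrix, we show that order $pr^2$ is necessary for nuclear norm minimization when $r\le\sqrt p$, and for low-degree polynomial tests at every fixed rank. If the distribution is known, or unlabeled samples are available, a second polynomial-time algorithm needs only $pr$ labels, up to logarithmic factors in the accuracy. The algorithms rest on two new geometric facts. For isotropic log-concave $x$, the standard deviation of $x^TMx$ is at least $c\|M\|_F^2/\|M\|_*$. Moreover, all but $O(p)$ eigenvalues of the covariance of $xx^T$ are bounded below by an absolute constant.
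\end{abstract}

\section{Introduction}

\subsection{Setup}

Let $L_*\in\R^{p\times p}$ be an unknown symmetric matrix of rank at most $r$, possibly indefinite. We wish to estimate it from
\begin{equation}\label{eq:model}
y_i=x_i^TL_*x_i+e_i,\qquad i=1,\dots,m,
\end{equation}
where the observed features $x_i$ are independent draws from a distribution $\mu$, and $e_i$ is noise. Two applications differ in what is known about $\mu$.

\smallskip\noindent\textbf{Polynomial neural network learning.} A two-layer network with $r$ quadratic neurons computes $x^TL_*x$, where $L_*=\sum_j\alpha_jw_jw_j^T$ \cite{livni}. Here $\mu$ is the distribution of the data. It is unknown, and there is no reason for its coordinates to be independent.

\smallskip\noindent\textbf{Matrix sensing and covariance sketching.} Here the $x_i$ are probing or sketching vectors \cite{caizhang,ccg}. The acquisition system may constrain their distribution, but that distribution is known.

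\smallskip
We assume only that $\mu$ has a log-concave density and is isotropic, meaning that $\E x=0$ and $\E xx^T=I$. After an affine change of variables, this class contains the uniform distribution on every convex body.

\subsection{Our contributions}

Soltani and Hegde \cite{sh} sought an algorithm for \eqref{eq:model} that is proper (its output has rank at most $r$), converges linearly, is insensitive to the condition number, and uses close to $p$ samples and $p^2$ operations for fixed $r$. Their analysis is specific to Gaussian features. We show that all of these goals can be met for every log-concave distribution, and we identify the cost in $r$. Table~\ref{tab} gives a summary.

\begin{enumerate}
\item \emph{Unknown distribution.} One set of $O(pr^2)$ feature vectors suffices to recover every rank-$r$ matrix to relative accuracy $\epsilon$ in time $\widetilde O(p^2r^{4.5}\log\frac1\epsilon)$. The sample size has no logarithmic factors (Theorem~\ref{thm:fw}).
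\item \emph{Known distribution.} Given the fourth moments of $\mu$, or polynomially many unlabeled samples, $O(pr\log\frac1\epsilon\log\log\frac1\epsilon)$ labels suffice in polynomial time (Theorem~\ref{thm:bc}).
\item \emph{A gap.} With $\mu$ unknown, exhaustive search needs only $O(pr)$ samples (Proposition~\ref{prop:it}). Low-degree polynomial tests need $\Omega(pr^2)$ at every fixed rank (Theorem~\ref{thm:ld}). The worst-case sample complexity of nuclear norm minimization is $\Theta(\min\{pr^2,p^2\})$ (Proposition~\ref{prop:nuc}).
\item \emph{Geometry.} The upper bounds follow from a dimension-free lower bound on the variance of quadratic forms, which holds for all isotropic log-concave measures (Theorem~\ref{thm:qvp}).
\end{enumerate}

The factor $r^2$ in \cite{sh} can be avoided for Gaussian features. Our results indicate that it is the true price of efficient recovery for unknown log-concave features, and that unlabeled data removes it.

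\begin{table}[t]
\caption{Comparison with earlier guarantees. Here $\widetilde O$ hides powers of $\log p$ and $\log\log\frac1\epsilon$.}
\label{tab}\centering\small
\begin{tabular}{llll}
\toprule
Method & Features & Labeled samples & Running time\\
\midrule
Convex \cite{caizhang,ccg} & i.i.d.\ subgaussian entries & $O(pr)$ & polynomial\\
AP-ROM \cite{sh} & Gaussian & $O(pr^2\log^4p\,\log\frac1\epsilon)$ & $\widetilde O(p^2r^3\log^2\frac1\epsilon)$\\
\midrule
FW-ROM \textbf{[This paper]} & log-concave, unknown & $O(pr^2)$ & $\widetilde O(p^2r^{4.5}\log\frac1\epsilon)$\\
BC-ROM \textbf{[This paper]} & log-concave, known & $O(pr\log\frac1\epsilon\log\log\frac1\epsilon)$ & polynomial\\
Convex \textbf{[This paper]} & log-concave, unknown & $\Theta(\min\{pr^2,p^2\})$ & polynomial\\
Exhaustive \textbf{[This paper]} & log-concave, unknown & $O(pr)$ & exponential\\
\bottomrule
\end{tabular}
\end{table}

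\subsection{Techniques}

The usual analyses begin with the bound $\Var(x^TMx)\ge c\|M\|_F^2$. This fails for log-concave features. If $r$ coordinates of $x$ are uniform on a ball, the sum of their squares has variance below $4$, although the corresponding matrix has squared Frobenius norm $r$. We must therefore find out how small the variance can be, and in how many directions. The answer has to cover indefinite matrices of any rank, since these arise as estimation errors.

We use the \emph{moment map} of $\mu$, a convex function $\psi$ whose gradient transports the density $e^{-\psi}$ to $\mu$. Let $H$ be its Hessian. Chen and Klartag \cite{ck} (for $M=I$) and Letwin \cite{letwin} proved that $\E\,\Tr(MHMH)\le2\|M\|_F^2$. Our first step is the reverse inequality
\[
\E\,\Tr(MHMH)\ge\tfrac14\|M\|_F^2 .
\]
For positive semidefinite $M$ this follows from Jensen's inequality. In general, the positive and negative parts of $M$ could cancel. We compare the left side with a second bilinear form in which the cross term has a favorable sign.

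Our second step links this quantity to the variance. We construct two nearby random points such that, on an event of high probability, both points and their midpoint have bounded densities relative to $\mu$. If $x^TMx$ is nearly constant, its second difference along this segment is small. That second difference is a discrete version of the quadratic form of $HMH$.

Our first algorithm combines the resulting variance bound with conditional gradient steps. As in \cite{sh}, it accesses the gradient only through matrix--vector products. Our second algorithm extends the bias correction of \cite{sh}, which gives separate treatment to the single direction $I$. For log-concave features we show that $O(p)$ directions need separate treatment, and this is few enough to estimate them directly.

\section{Related Work}

Convex programs recover $L_*$ from $O(pr)$ samples when the features are Gaussian, or have i.i.d.\ subgaussian entries with fourth moment bounded away from one \cite{caizhang,ccg,krt}. There are extensions to approximate $4$-designs \cite{krt} and to heavy-tailed sampling \cite{huangli}. Non-convex methods are studied in \cite{zhong,lin,sh,lmcc,fs,mcrae}. Several of these use projections $a^TL_*b$ with independent isotropic $a$ and $b$. The variance is then exactly $\|L_*\|_F^2$, so the obstacle above does not arise. K{\i}z{\i}lda\u{g} \cite{kiz} gives information-theoretic guarantees for features with i.i.d.\ log-concave entries. The greedy method of \cite{livni} needs no distributional model, but converges sublinearly. We know of no earlier efficient recovery guarantee with $p\cdot\mathrm{poly}(r)$ samples for general log-concave features.

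Carbery and Wright \cite{cw} bound small-ball probabilities of polynomials in terms of their variance, which leaves the variance itself to be bounded from below. Glazer and Mikulincer do so for product measures \cite{gm1} and for $\ell_p$ balls. In degrees two and three they also treat measures invariant under signed permutations \cite{gm2}. Theorem~\ref{thm:qvp} treats degree two with no independence or symmetry. Moment maps of log-concave measures were developed in \cite{cek,klartag}. The differentiated Monge--Amp\`ere identity, its combination with the Brascamp--Lieb inequality, and the use of the symmetry of third derivatives come from \cite{klartag,ck,letwin}, where they yield upper bounds. Our midpoint estimate is the computation behind McCann's displacement convexity \cite{mccann}.

Conditional gradient steps for semidefinite problems go back to \cite{hazan}, and restarts for sharp recovery problems appear in \cite{dingwang}. Treating a few small eigenvalues separately has a precedent in sparse regression \cite{kkmr}. Our lower bound follows the low-degree method \cite{kwb}, with a hidden non-Gaussian subspace as in \cite{dks}. The expansion resembles that of \cite{dlb} for multi-index models. That work determines the exponent of $p$, whereas we track the exponent of $r$.

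\section{Main Results}

\subsection{Preliminaries}

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\mathcal P_r$ for the best rank-$r$ approximation of a symmetric matrix. The letters $c,C$ denote positive absolute constants that may change from line to line. For symmetric $M$, put
\[
q_M(x)=x^TMx,\qquad \sigma(M)^2=\Var_\mu(q_M),\qquad \A(M)=(q_M(x_i))_{i\le m}.
\]
The covariance operator $\G$ acts on symmetric matrices by $\langle M,\G N\rangle=\Cov_\mu(q_M,q_N)$. For Gaussian features it is twice the identity.

The following example recurs. Let $z$ be uniform on the ball of radius $\sqrt{r+2}$ in $\R^r$. Then $z$ is isotropic and $\pr(\|z\|_2^2\le t)=(t/(r+2))^{r/2}$ for $0\le t\le r+2$. Hence
\begin{equation}\label{eq:ball}
\E\|z\|_2^2=r,\qquad \Var(\|z\|_2^2)=\frac{4r}{r+4}.
\end{equation}

The next condition takes the place of restricted isometry in our analysis.

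\begin{definition}[Quadratic variance property]
The measure $\mu$ satisfies QVP$(C_0)$ if both of the following hold.
\begin{enumerate}
\item[(a)] For all symmetric $M$ and $N$,
\begin{equation}\label{eq:qvp}
\|M\|_F^2\le C_0\left(\sigma(N)\,\|M\|_*+\|M-N\|_F^2\right).
\end{equation}
\item[(b)] At most $16p$ of the $p(p+1)/2$ eigenvalues of $\G$ are smaller than $1/16$.
\end{enumerate}
\end{definition}

\subsection{Algorithms and theoretical results}

Our first method is \emph{Frank--Wolfe for Rank-One Matrix} recovery, or \emph{FW-ROM} (Algorithm~\ref{alg:fw}). Each stage fits the residual over a nuclear norm ball, projects onto rank $r$, and halves the radius. In the pseudocode, $c_1$ is a small absolute constant and $\mathrm{clip}$ is the projection onto $[-1,1]$. All proofs are in the appendix.

\begin{algorithm}[h]
\caption{FW-ROM}\label{alg:fw}
\begin{algorithmic}
\STATE \textbf{Inputs:} $\{(x_i,y_i)\}_{i\le m}$, rank $r$, radius $R_0$, number of stages $K$
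\STATE \textbf{Initialization:} $L_0\leftarrow0$, \ $\eta\leftarrow c_1/r$, \ $\gamma\leftarrow\eta^2$, \ $J\leftarrow\lceil\gamma^{-1}\log(1/\eta)\rceil$
\FOR{$t=0,\dots,K-1$}
\STATE $R_t\leftarrow2^{-t}R_0$, \ $d\leftarrow(y-\A(L_t))/R_t$, \ $\Delta\leftarrow0$
\FOR{$j=1,\dots,J$}
\STATE Let $G=\frac1m\sum_i\mathrm{clip}\big((x_i^T\Delta x_i-d_i)/\eta\big)\,x_ix_i^T$, without forming it
\STATE By Lanczos iterations, find $W=\pm uu^T$ with $\|u\|_2=1$ and $\langle G,W\rangle\le-\|G\|_2+\eta$
\STATE $\Delta\leftarrow(1-\gamma)\Delta+\gamma W$
\ENDFOR
\STATE $L_{t+1}\leftarrow\mathcal P_r(L_t+R_t\Delta)$
\ENDFOR
\STATE \textbf{Return:} $L_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear convergence of FW-ROM]\label{thm:fw}
Let $\mu$ be isotropic and log-concave, and let $m\ge Cpr^2$. With probability at least $1-\exp(-5p^{1/4})$ over the features, the following holds for every $L_*$ of rank at most $r$ and every noise vector $e$. If $R_0\ge\|L_*\|_*$ and $\frac1m\|e\|_1\le c_12^{-K}R_0/r$, then
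\[
\|L_K-L_*\|_*\le2^{-K}R_0 .
\]
The Lanczos steps can be implemented so that all of them succeed with probability at least $1-\xi$. The total number of arithmetic operations is then $O\big(mp\,r^{5/2}\log(2r)\,K\log(2pK/\xi)\big)$.
\end{theorem}

Without noise, $R_0=Cr\|y\|_1/m$ is a valid input and exceeds $\|L_*\|_*$ by a factor of at most $O(r)$. The proof relies on the next theorem, which is our main technical result.

\begin{theorem}[Verifying QVP]\label{thm:qvp}
There is an absolute constant $C_0$ such that every isotropic log-concave measure, in every dimension, satisfies QVP$(C_0)$. In particular, for every symmetric $M\neq0$,
\begin{equation}\label{eq:var}
\sqrt{\Var(x^TMx)}\ \ge\ \frac{\|M\|_F^2}{C_0\|M\|_*},
\end{equation}
and every eigenvalue of $\G$ is at least $1/(C_0^2p)$.
\end{theorem}

By \eqref{eq:ball}, the bound \eqref{eq:var} is attained up to a constant at every rank, and the ball in $\R^p$ attains the eigenvalue bound up to a constant. The order $p$ in part (b) is also necessary, since a product of $64$-dimensional balls has at least $p/64$ eigenvalues below $1/16$.

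We now turn to the case where $\mu$ is known. Suppose that we have a self-adjoint operator $\widehat\G$ with
\begin{equation}\label{eq:ghat}
(1-\eta)\G\preceq\widehat\G\preceq(1+\eta)\G,\qquad \eta=c_2/\sqrt r,
\end{equation}
where $c_2$ is a small absolute constant. Let $M_1,\dots,M_k$ be orthonormal eigenmatrices for all the eigenvalues $g_j\le1/32$ of $\widehat\G$, and put $\B(M)=(\sqrt{g_j}\langle M_j,M\rangle)_{j\le k}$. Our second method is \emph{Bias-Corrected Rank-One Matrix} recovery, or \emph{BC-ROM} (Algorithm~\ref{alg:bc}). It estimates these $k$ coordinates of the residual separately, using fresh samples in each stage.

\begin{algorithm}[h]
\caption{BC-ROM}\label{alg:bc}
\begin{algorithmic}
\STATE \textbf{Inputs:} $\widehat\G$, rank $r$, radius $\rho_0$, number of stages $K$, failure probability $\xi$
\STATE \textbf{Initialization:} $L_0\leftarrow0$, \ $n\leftarrow2\lceil Cpr\rceil$
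\FOR{$t=0,\dots,K-1$}
\STATE $\rho_t\leftarrow2^{-t}\rho_0$
\FOR{each of $\lceil C\log(2K/\xi)\rceil$ fresh batches of $n$ samples}
\STATE $d\leftarrow(y-\A(L_t))/\rho_t$
\STATE $b_j\leftarrow\frac1{n\sqrt{g_j}}\sum_{i\le n/2}(d_{2i}-d_{2i-1})\big(q_{M_j}(x_{2i})-q_{M_j}(x_{2i-1})\big)$ for $j\le k$
\STATE Minimize $\frac1n\|\A(\Delta)-d\|_1+\sqrt r\,\|\B(\Delta)-b\|_2$ over $\|\Delta\|_*\le\sqrt{2r}$, to additive accuracy $c_2$
\STATE Record the candidate $\mathcal P_r(L_t+\rho_t\Delta)$
\ENDFOR
\STATE $L_{t+1}\leftarrow$ a candidate within Frobenius distance $\rho_t/3$ of more than half of the candidates
\ENDFOR
\STATE \textbf{Return:} $L_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear convergence of BC-ROM]\label{thm:bc}
Let $\mu$ be isotropic and log-concave, and assume \eqref{eq:ghat}. Fix $L_*$ of rank at most $r$ with $\|L_*\|_F\le\rho_0$. Let the $e_i$ be i.i.d.\ and independent of the features, with $(\E e_i^2)^{1/2}\le c_22^{-K}\rho_0$. Then BC-ROM uses $O(prK\log(2K/\xi))$ labeled samples and runs in polynomial time. With probability at least $1-\xi$,
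\[
\|L_K-L_*\|_F\le2^{-K}\rho_0 .
\]
An operator satisfying \eqref{eq:ghat} with probability at least $1-\xi$ can be computed from $O(p^4r/\xi)$ unlabeled samples.
\end{theorem}

\subsection{Lower bounds}

The extra factor $r$ in Theorem~\ref{thm:fw} is not needed to identify the matrix.

\begin{proposition}\label{prop:it}
Let $\mu$ be isotropic and log-concave, and let $m\ge Cpr$. With probability at least $1-e^{-cm}$, every minimizer $\widehat L$ of $\|\A(L)-y\|_1$ over symmetric matrices of rank at most $r$ satisfies $\|\widehat L-L_*\|_*\le Cr\|e\|_1/m$.
\end{proposition}

It does appear to be needed for efficient computation. Let $z_1,\dots,z_m$ be independent copies of the vector in \eqref{eq:ball}, and let $g_1,\dots,g_m\sim\mathcal N(0,I_p)$ be independent of them. Consider two distributions of the data.
\begin{itemize}
\item Under $\pr$, draw a uniformly random $U\in\R^{p\times r}$ with orthonormal columns. Set $x_i=Uz_i+(I-UU^T)g_i$ and $y_i=\|z_i\|_2^2$. Given $U$, this is a noiseless instance of \eqref{eq:model} with isotropic log-concave features and $L_*=UU^T$.
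\item Under $\Q$, set $x_i=g_i$ and $y_i=\|z_i\|_2^2$. The labels are then independent of the features.
\end{itemize}

\begin{theorem}[Low-degree lower bound]\label{thm:ld}
Let $2\le r\le p/4$, $m\le cpr^2$ and $D\le cp/r^{5/2}$. Let $f\in L^2(\Q)$ be a polynomial of degree at most $D$ in $x_1,\dots,x_m$, whose coefficients are arbitrary functions of the labels. Then
\begin{equation}\label{eq:ld}
|\E_\pr f|\le2^{r^2/4}\,(\E_\Q f^2)^{1/2}.
\end{equation}
\end{theorem}

To relate this to recovery, fix $r$ and let $p\to\infty$. Suppose that an algorithm achieves $\|\widehat L-L_*\|_*\le1/16$ with constant probability. Hold out $\lceil\sqrt p\rceil$ samples, and accept if most of them satisfy $|x^T\widehat Lx-y|\le1/4$. After successful recovery, each sample passes with probability at least $3/4$, by Markov's inequality. Under $\Q$, each passes with probability at most $1/4$, since the density of $y$ is at most $1/2$. The indicator $f$ of acceptance thus has $\E_\pr f\ge c$ and $\E_\Q f^2\to0$.

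Theorem~\ref{thm:ld} shows that no polynomial behaves in this way, even with degree proportional to $p$. This is the customary form of evidence for computational hardness \cite{kwb}, but it is not a proof against all efficient algorithms. For the standard convex program, we obtain a bound that also covers growing rank.

\begin{proposition}\label{prop:nuc}
Consider noiseless data and the program $\min\{\|L\|_*:\A(L)=y\}$.
\begin{enumerate}
\item[(a)] For every isotropic log-concave $\mu$ and $m\ge C\min\{pr^2,p^2\}$, with probability at least $1-\exp(-5p^{1/4})$ it recovers every matrix of rank at most $r$.
\item[(b)] For large $p$ and even $r\le p/2$, there are an isotropic log-concave $\mu$ and a rank-$r$ matrix on which it fails with probability at least $0.9$ whenever $m\le c\min\{pr^2,p^2\}$.
\end{enumerate}
\end{proposition}

\section{Discussion}

Our results are theoretical, and we have not optimized the constants or the power of $r$ in the running time. Three questions remain open. First, BC-ROM uses fresh samples and does not run in nearly linear time; we do not know whether either drawback is necessary. Second, the constant in \eqref{eq:ld} grows with $r$, so the evidence for hardness is weaker when $r$ grows with $p$. Third, we do not know whether the right side of \eqref{eq:var} can be replaced by the larger quantity $c\|M\|_2$.

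{\small
\begin{thebibliography}{99}
\bibitem{livni} R.~Livni, S.~Shalev-Shwartz, and O.~Shamir. On the computational efficiency of training neural networks. In \emph{NIPS}, 2014.
\bibitem{caizhang} T.~Cai and A.~Zhang. ROP: Matrix recovery via rank-one projections. \emph{Ann. Statist.}, 43, 2015.
\bibitem{ccg} Y.~Chen, Y.~Chi, and A.~Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{sh} M.~Soltani and C.~Hegde. Improved algorithms for matrix recovery from rank-one projections. arXiv:1705.07469, 2017.
\bibitem{ck} Y.~Chen and B.~Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307, 2026.
\bibitem{letwin} B.~Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
\bibitem{krt} R.~Kueng, H.~Rauhut, and U.~Terstiege. Low rank matrix recovery from rank one measurements. \emph{Appl. Comput. Harmon. Anal.}, 42, 2017.
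\bibitem{huangli} G.~Huang and S.~Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.
\bibitem{zhong} K.~Zhong, P.~Jain, and I.~Dhillon. Efficient matrix sensing using rank-1 Gaussian measurements. In \emph{ALT}, 2015.
\bibitem{lin} M.~Lin, S.~Qiu, B.~Hong, and J.~Ye. The second order linear model. arXiv:1703.00598, 2017.
\bibitem{lmcc} Y.~Li, C.~Ma, Y.~Chen, and Y.~Chi. Nonconvex matrix factorization from rank-one measurements. arXiv:1802.06286, 2018.
\bibitem{fs} S.~Foucart and S.~Subramanian. Iterative hard thresholding for low-rank recovery from rank-one projections. \emph{Linear Algebra Appl.}, 572, 2019.
\bibitem{mcrae} A.~McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.
\bibitem{kiz} E.~K{\i}z{\i}lda\u{g}. Information-theoretic guarantees for recovering low-rank tensors from symmetric rank-one measurements. arXiv:2502.05134, 2025.
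\bibitem{cw} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem{gm1} I.~Glazer and D.~Mikulincer. Anti-concentration of polynomials: dimension-free covariance bounds and decay of Fourier coefficients. \emph{J. Funct. Anal.}, 283, 2022.
\bibitem{gm2} I.~Glazer and D.~Mikulincer. Anti-concentration of polynomials: $L^p$ balls and symmetric measures. arXiv:2603.22664, 2026.
\bibitem{cek} D.~Cordero-Erausquin and B.~Klartag. Moment measures. \emph{J. Funct. Anal.}, 268, 2015.
\bibitem{klartag} B.~Klartag. Logarithmically-concave moment measures I. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, 2014.
\bibitem{mccann} R.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
\bibitem{hazan} E.~Hazan. Sparse approximate solutions to semidefinite programs. In \emph{LATIN}, 2008.
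\bibitem{dingwang} L.~Ding and A.~Wang. Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873, 2023.
\bibitem{kkmr} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Feature adaptation for sparse linear regression. In \emph{NeurIPS}, 2023.
\bibitem{kwb} D.~Kunisky, A.~Wein, and A.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem{dks} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem{dlb} A.~Damian, J.~Lee, and J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
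\bibitem{alpt} R.~Adamczak, A.~Litvak, A.~Pajor, and N.~Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{C. R. Math.}, 349, 2011.
\bibitem{kw} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
\bibitem{bmmp} A.~Bandeira, A.~Maillard, S.~Mendelson, and E.~Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181, 2023.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{bl} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{warren} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem{versh} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
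\end{thebibliography}}

\section{Appendix}

We first analyze the two algorithms, using Theorem~\ref{thm:qvp} and the tools of Section~\ref{sec:tools}. In these two proofs, the constants $C$ in the estimates do not depend on $c_1$ or $c_2$. The constants in the sample sizes are chosen last.

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
Define
\[
h(u)=\int_0^u\mathrm{clip}(s/\eta)\,ds,\qquad \omega(u)=\int_0^{|u|}\min\{s/\eta,2\}\,ds .
\]
Then $h$ is convex, $\max\{0,|u|-\eta\}\le h(u)\le|u|$, and $h(a+u)\le h(a)+h'(a)u+\omega(u)$. Also, $\omega$ is $2$-Lipschitz and $\omega(u)\le u^2/(2\eta)$.

Apply Lemma~\ref{lem:dev} to $\phi(u)=|u|$ and to $\phi(u)=\omega(\gamma u)/(2\gamma)$. Both conclusions hold with probability at least $1-\exp(-5p^{1/4})$. Isotropy gives $\E|q_M|\le\|M\|_*$, and (F1) gives $\sigma(M)\le(\E q_M^2)^{1/2}\le C\,\E|q_M|$. The first conclusion therefore yields, for every symmetric $M$,
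\begin{equation}\label{eq:emp}
\tfrac1m\|\A(M)\|_1\le2\|M\|_*,\qquad \sigma(M)\le C\left(\tfrac1m\|\A(M)\|_1+\eta\|M\|_*\right).
\end{equation}
Combining this with \eqref{eq:var},
\begin{equation}\label{eq:key}
\|M\|_F^2\le C\|M\|_*\left(\tfrac1m\|\A(M)\|_1+\eta\|M\|_*\right).
\end{equation}
Since $\gamma=\eta^2$, the second conclusion yields, for $\|M\|_*\le2$,
\begin{equation}\label{eq:curv}
\frac1m\sum_i\omega(\gamma q_M(x_i))\le\frac{\gamma^2\,\E q_M^2}{2\eta}+2\gamma\eta\le C\gamma\eta .
\end{equation}

Assume inductively that $\Delta_*=(L_*-L_t)/R_t$ has nuclear norm at most $1$. Let $F(\Delta)=\frac1m\sum_ih(q_\Delta(x_i)-d_i)$. Its gradient is the matrix $G$ of the algorithm. We have $d=\A(\Delta_*)+e/R_t$, so $F(\Delta_*)\le\eta$ and $F(0)\le3$. Every iterate has $\|\Delta\|_*\le1$, and $\langle G,W\rangle\le\langle G,\Delta_*\rangle+\eta$. By \eqref{eq:curv} and convexity,
\[
F(\Delta+\gamma(W-\Delta))\le F(\Delta)+\gamma\langle G,\Delta_*-\Delta\rangle+C\gamma\eta\le(1-\gamma)F(\Delta)+C\gamma\eta .
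\]
After $J$ steps, $F(\Delta)\le C\eta$. The error $E=\Delta-\Delta_*$ thus satisfies $\frac1m\|\A(E)\|_1\le C\eta$ and $\|E\|_*\le2$. By \eqref{eq:key}, $\|E\|_F^2\le C\eta$. The projection $\mathcal P_r$ at most doubles the Frobenius distance to $L_*$, so
\[
\|L_{t+1}-L_*\|_*\le\sqrt{2r}\cdot2R_t\|E\|_F\le C\sqrt{c_1}\,R_t\le R_t/2
\]
for small $c_1$. This completes the induction.

Applying \eqref{eq:key} to $L_*$ and using $\|L_*\|_*^2\le r\|L_*\|_F^2$ gives $\|L_*\|_*\le Cr\|\A(L_*)\|_1/m$. Together with \eqref{eq:emp}, this justifies the choice of $R_0$ stated after the theorem. The running time is established in Section~\ref{sec:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
We may assume that $\eta<1/2$. Every nonzero $M$ in the span of the $M_j$ has $\sigma(M)^2<\|M\|_F^2/16$, so $k\le16p$ by QVP(b).

Condition on $L_t$, and assume that $\Delta_*=(L_*-L_t)/\rho_t$ has $\|\Delta_*\|_F\le1$. Its rank is at most $2r$, so it is feasible for the convex program. By (F2), $\sigma(\Delta_*)\le\sqrt8$.

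Consider one batch. We have $\E b_j=g_j^{-1/2}\langle M_j,\G\Delta_*\rangle$, while $\B(\Delta_*)_j=g_j^{-1/2}\langle M_j,\widehat\G\Delta_*\rangle$. By \eqref{eq:ghat},
\[
\|\E b-\B(\Delta_*)\|_2\le\|\widehat\G^{-1/2}(\G-\widehat\G)\Delta_*\|_F\le\sqrt2\,\eta\,\sigma(\Delta_*)\le4\eta .
\]
The differences in $b_j$ remove the means of both factors. Cauchy--Schwarz, (F1) and the independence of the noise give
\[
\Var(b_j)\le\frac C{ng_j}\left(\sigma(\Delta_*)^2+c_2^2\right)\sigma(M_j)^2\le\frac Cn .
\]
Hence $\E\|b-\E b\|_2^2\le Cp/n\le\eta^2$. By Markov's inequality and Lemma~\ref{lem:dev}, the following hold together with probability at least $0.9$: the bound $\|b-\B(\Delta_*)\|_2\le C\eta$, the bound $\frac1n\|e\|_1\le Cc_2\rho_t$, and \eqref{eq:emp} for this batch with the present $\eta$.

On this event the objective is at most $Cc_2$ at $\Delta_*$, and hence also at the computed point $\Delta$. So $E=\Delta-\Delta_*$ satisfies
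\[
\|E\|_*\le2\sqrt{2r},\qquad \tfrac1n\|\A(E)\|_1\le Cc_2,\qquad \|\B(E)\|_2\le Cc_2/\sqrt r .
\]
By \eqref{eq:emp}, $\sigma(E)\le Cc_2$. Let $N$ be the orthogonal projection of $E$ onto the span of the $M_j$. Then
\[
\sigma(N)^2\le2\langle N,\widehat\G N\rangle=2\|\B(E)\|_2^2,\qquad
\|E-N\|_F^2\le32\langle E,\widehat\G E\rangle\le64\,\sigma(E)^2 .
\]
Now \eqref{eq:qvp} gives $\|E\|_F^2\le C(c_2+c_2^2)\le1/144$ for small $c_2$. The candidate is therefore within $\rho_t/6$ of $L_*$.

The selection rule is the median device of \cite{ny}. By Hoeffding's inequality, more than half of the candidates are within $\rho_t/6$ of $L_*$, except with probability $\xi/K$. In that case an admissible candidate exists, and every admissible candidate is within $\rho_t/3+\rho_t/6=\rho_{t+1}$ of $L_*$. A union bound over the stages proves convergence.

For the last claim, take $n'$ unlabeled samples and let $\widehat\G M=\frac1{n'}\sum_i\langle x_ix_i^T-I,M\rangle(x_ix_i^T-I)$. By (F1), each of the at most $p^4$ entries of $\G^{-1/2}\widehat\G\G^{-1/2}-\mathrm{Id}$ has mean zero and variance at most $C/n'$. Markov's inequality for the sum of their squares gives \eqref{eq:ghat} once $n'\ge Cp^4/(\eta^2\xi)$.
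\end{proof}

\subsection{Supporting lemmas and theorems}\label{sec:tools}

We use the following known results. In (F1)--(F3), $\mu$ is isotropic and log-concave.
\begin{enumerate}
\item[(F1)] \cite{cw} If $f$ is a polynomial of degree at most two and $k\ge1$, then $\|f\|_{L^k(\mu)}\le Ck^2\|f\|_{L^1(\mu)}$.
\item[(F2)] \cite[Theorem 1.2]{letwin} For symmetric $M$, $\sigma(M)^2\le8\|M\|_F^2$. We need this only for Theorem~\ref{thm:bc}.
\item[(F3)] \cite{alpt} If $m\ge p$, then $\|\frac1m\sum_ix_ix_i^T-I\|_2\le C\sqrt{p/m}$ with probability at least $1-2e^{-c\sqrt p}$.
\item[(F4)] \cite{kw} Let $A\succ0$ be $p\times p$. With probability at least $1-\xi$, the randomly started Lanczos method finds a unit vector with $u^TAu\ge(1-\varepsilon)\|A\|_2$ using $O(\varepsilon^{-1/2}\log(2p/\xi))$ products with $A$.
\item[(F5)] \cite{bmmp} Let $\theta_1,\dots,\theta_m$ be independent and uniform on the unit sphere of $\R^n$, with $m\le cn^2$. With probability tending to one as $n\to\infty$, all eigenvalues of $(\langle\theta_i,\theta_j\rangle^2)_{i,j}$ are at least $1/2$.
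\end{enumerate}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, let $0<\eta<1$, and let $m\ge Cp/\eta^2$. With probability at least $1-\exp(-7p^{1/4})$,
\[
Z:=\sup_{\|M\|_*\le2}\Big|\frac1m\sum_i\phi(q_M(x_i))-\E\phi(q_M)\Big|\le\eta .
\]
\end{lemma}
\begin{proof}
Put $k=p^{1/4}$ and $Y=\|\frac1m\sum_ix_ix_i^T-I\|_2$, and let $\varepsilon_i$ be independent random signs. Symmetrization, contraction and desymmetrization \cite[Lemma 6.3 and Theorem 4.12]{lt} give
\[
\|Z\|_{L^k}\le8\,\Big\|\,\big\|\tfrac1m\textstyle\sum_i\varepsilon_ix_ix_i^T\big\|_2\Big\|_{L^k}\le16\|Y\|_{L^k}+C\sqrt{k/m}.
\]
The Marcinkiewicz--Zygmund inequality and (F1), applied to each entry, give $\|Y\|_{L^{2k}}\le Cp^2k^{5/2}/\sqrt m$. Splitting on the event in (F3),
\[
\|Y\|_{L^k}\le C\sqrt{p/m}+\|Y\|_{L^{2k}}\big(2e^{-c\sqrt p}\big)^{1/(2k)}\le C\sqrt{p/m}.
\]
Markov's inequality for $Z^k$ completes the proof.
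\end{proof}

\subsection{Verification of QVP}

Call $\mu$ \emph{regular} if it has density $e^{-V}$ on a bounded open convex set $\Omega$, where $V$ is smooth and convex near $\overline\Omega$. Every isotropic log-concave measure is a limit of regular isotropic ones, with convergence of all moments up to order four. To see this, convolve with a small Gaussian, restrict to a large ball, and renormalize \cite[Section 3]{ck}. Both parts of QVP pass to such limits, so we assume that $\mu$ is regular.

By \cite{cek,klartag}, there is a smooth convex $\psi:\R^p\to\R$ with the following properties; see also \cite[Section 2]{ck}. The measure $\nu=e^{-\psi}dw$ is a probability measure. The map $\nabla\psi$ is a diffeomorphism onto $\Omega$ and pushes $\nu$ forward to $\mu$. The Hessian $H=\nabla^2\psi$ is positive definite and bounded. Moreover,
\begin{equation}\label{eq:ma}
e^{-V(\nabla\psi)}\det H=e^{-\psi},\qquad \E H=I .
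\end{equation}
In this subsection, expectations are over $w\sim\nu$, and subscripts on $\psi$ denote partial derivatives. Put
\[
\Lg F=\Tr(H^{-1}\nabla^2F)-\langle\nabla V(\nabla\psi),\nabla F\rangle,\qquad \Gamma(F,F')=\langle H^{-1}\nabla F,\nabla F'\rangle,
\]
and $\Gamma(F)=\Gamma(F,F)$. Then $\E[F'\Lg F]=-\E\,\Gamma(F,F')$ when one of the functions has compact support \cite{klartag}. We need three further facts.

\begin{enumerate}
\item[(M1)] Differentiating the logarithm of the first equation in \eqref{eq:ma} twice gives \cite[Lemma 3.1]{ck}
\[
Q:=\Lg H+H=H\,\nabla^2V(\nabla\psi)\,H+\big(\Tr(H^{-1}\partial_iH\,H^{-1}\partial_jH)\big)_{i,j}.
\]
\item[(M2)] For bounded smooth $F$, the Brascamp--Lieb inequality \cite{bl} gives $\Var(F)\le\E\,\Gamma(F)$.
\item[(M3)] If $F$ is bounded and smooth and $\Lg F$ is bounded below, then $\Lg F$ is integrable and $\E\Lg F=0$.
\end{enumerate}

Fact (M3) follows from the cutoff argument of \cite{ck,letwin}, which we recall. Take a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Then $\chi_n=\chi(\psi/n)$ has compact support, and
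\[
\Lg\chi_n=n^{-1}\chi'(\psi/n)\Lg\psi+n^{-2}\chi''(\psi/n)\Gamma(\psi).
\]
The function $\Lg\psi=p-\langle\nabla V(\nabla\psi),\nabla\psi\rangle$ is bounded. The second term has $L^1$ norm $\E[\zeta_n(\psi)\Lg\psi]=O(1/n)$, where $\zeta_n(t)=n^{-1}\int_{t/n}^\infty|\chi''|$. Hence $\E[\chi_n\Lg F]=\E[F\Lg\chi_n]\to0$, and monotone convergence gives (M3).

For symmetric matrices $A,B$, define the symmetric bilinear forms
\[
\fs(A,B)=\Tr(AHBH),\qquad \fk(A,B)=\Tr(AHBQ),\qquad
\fd(A,B)=\sum A_{ii'}B_{jj'}(H^{-1})_{ll'}\psi_{ijl}\psi_{i'j'l'} .
\]
These are functions of $w$. Denote their expectations by $\fS$, $\fK$ and $\fD$. The upper bound in \eqref{eq:twosided} below is due to \cite{ck,letwin}; the lower bound is new.

\begin{lemma}[Two-sided Hessian bound]\label{lem:hess}
For every symmetric $M$,
\begin{equation}\label{eq:twosided}
\tfrac14\|M\|_F^2\le\fS(M,M)\le2\|M\|_F^2 .
\end{equation}
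For $A,B\succeq0$, we have $\fD(A,B)\le2\|A\|_F\|B\|_F$ and $\|\fs(A,B)\|_{L^{3/2}}\le6\|A\|_F\|B\|_F$.
\end{lemma}

\begin{proof}
\emph{Step 1: a pointwise comparison.} Fix $w$. Diagonalizing $H^{1/2}MH^{1/2}$ gives vectors $f_i$ with $f_i^THf_j=\delta_{ij}$, $H^{-1}=\sum_if_if_i^T$ and $M=\sum_i\lambda_if_if_i^T$. Let $T_{ijl}=\nabla^3\psi(f_i,f_j,f_l)$, which is symmetric in its indices. Since $MHM=\sum_i\lambda_i^2f_if_i^T$ and $V$ is convex, (M1) gives
\[
\fk(M,M)\ge\kappa:=\sum_{i,j,l}\lambda_i^2T_{ijl}^2,\qquad\text{while}\qquad \fd(M,M)=\sum_{i,j,l}\lambda_i\lambda_jT_{ijl}^2 .
\]
By symmetry of $T$,
\[
2\kappa-2\fd(M,M)=\sum(\lambda_i-\lambda_j)^2T_{ijl}^2,\qquad
3\kappa+6\fd(M,M)=\sum(\lambda_i+\lambda_j+\lambda_l)^2T_{ijl}^2 .
\]
Both sums are nonnegative. Therefore
\begin{equation}\label{eq:dk}
-\tfrac12\fk(M,M)\le\fd(M,M)\le\fk(M,M).
\end{equation}

\emph{Step 2: integration.} The product rule and (M1) give
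\begin{equation}\label{eq:Ls}
\tfrac12\Lg\,\fs(A,B)=-\fs(A,B)+\fk(A,B)+\fd(A,B).
\end{equation}
For $A,B\succeq0$, the matrix $X=A^{1/2}HB^{1/2}$ satisfies
\begin{equation}\label{eq:X}
\|X\|_F^2=\fs(A,B),\qquad \sum_{i,j}\Gamma(X_{ij})=\fd(A,B),\qquad \|\E X\|_F^2=\Tr(AB).
\end{equation}
In particular, $\fs$ and $\fd$ are nonnegative on such pairs. By (M3) and \eqref{eq:Ls}, the nonnegative functions $\fk(A,A)$ and $\fd(A,A)$ are integrable, and their expectations sum to $\fS(A,A)$. Polarization and bilinearity extend this to $\fS=\fK+\fD$ on all symmetric pairs. With \eqref{eq:dk}, we obtain
\begin{equation}\label{eq:SK}
\tfrac12\fK(M,M)\le\fS(M,M)\le2\fK(M,M).
\end{equation}
Applying (M2) to the entries of $X$ gives $0\le\fS(A,B)-\Tr(AB)\le\fD(A,B)$. That is,
\begin{equation}\label{eq:sand}
\fK(A,B)\le\Tr(AB)\le\fS(A,B)\qquad(A,B\succeq0).
\end{equation}

\emph{Step 3: indefinite matrices.} Write $M=M_+-M_-$, where $M_\pm\succeq0$ and $M_+M_-=0$. By \eqref{eq:sand}, $\fK(M_+,M_-)\le0$. Using \eqref{eq:SK} twice and then \eqref{eq:sand},
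\[
\fS(M,M)\ge\tfrac12\fK(M,M)\ge\tfrac12\sum_\pm\fK(M_\pm,M_\pm)\ge\tfrac14\sum_\pm\fS(M_\pm,M_\pm)\ge\tfrac14\|M\|_F^2 .
\]
Similarly, $\fS(M_+,M_-)\ge0$ gives $\fS(M,M)\le\sum_\pm\fS(M_\pm,M_\pm)\le2\sum_\pm\fK(M_\pm,M_\pm)\le2\|M\|_F^2$.

\emph{Step 4: the remaining bounds.} Normalize $\|A\|_F=\|B\|_F=1$. By \eqref{eq:dk} and $\fS=\fK+\fD$,
\[
2\fD(A,B)\le\fD(A+B,A+B)\le\tfrac12\fS(A+B,A+B)\le4 .
\]
Next let $F=\fs(A,A)+\varepsilon$ with $\varepsilon>0$. By \eqref{eq:X} and Cauchy--Schwarz, $\Gamma(F)\le4F\,\fd(A,A)$. By \eqref{eq:dk} and \eqref{eq:Ls}, $\Lg F\ge-2F+4\fd(A,A)\ge-2F+\Gamma(F)/F$. The chain rule then gives
\[
\Lg F^{3/2}\ge-3F^{3/2}+\tfrac94F^{-1/2}\Gamma(F)=-3F^{3/2}+4\Gamma(F^{3/4}).
\]
By (M2) and (M3), $\Var(F^{3/4})\le\frac34\E F^{3/2}$. Hence $\E F^{3/2}\le4(\E F^{3/4})^2\le4(\E F)^{3/2}$. Letting $\varepsilon\to0$ shows that $\|\fs(A,A)\|_{L^{3/2}}\le2\cdot4^{2/3}<6$. Finally, $\fs(A,B)\le\fs(A,A)^{1/2}\fs(B,B)^{1/2}$, and Cauchy--Schwarz gives the claim.
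\end{proof}

The next lemma shows that a quadratic form with small variance is nearly $\fS$-orthogonal to every positive semidefinite matrix of small trace.

\begin{lemma}[Second differences]\label{lem:mid}
For symmetric $N$, $B\succeq0$ and $0<\delta<1$,
\[
|\fS(N,B)|\le C\delta^{-2}\sigma(N)\,\Tr B+C\delta^{1/6}\|N\|_F\|B\|_F .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume that $\Tr B=1$ and $\|N\|_F\|B\|_F=1$. Let $|N|=N_++N_-$, and define the seminorm $|u|_N=(u^T|N|u)^{1/2}$. It satisfies $|u^TNu'|\le|u|_N|u'|_N$.

Draw $a\sim\mathcal N(0,B)$ independently of $w$, and put $Z=(Ha)^TN(Ha)$. Then $\E Z=\fS(N,B)$. Given $w$, the variable $|Ha|_N^2$ is a nonnegative Gaussian quadratic form with mean $\fs(|N|,B)$, so its second moment is at most $3\fs(|N|,B)^2$. Lemma~\ref{lem:hess} gives
\begin{equation}\label{eq:ui}
\E|Ha|_N^3\le C .
\end{equation}

\emph{Step 1: a good event.} Let $\F=\{\psi(w+\delta a)\le\psi(w)+1\}$. For fixed $a$, isotropy gives
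\[
(1-e^{-1})\,\nu(\F^c)\le\int\big|e^{-\psi(w)}-e^{-\psi(w+\delta a)}\big|\,dw\le\delta\int|\langle a,\nabla\psi\rangle|\,d\nu\le\delta\|a\|_2 .
\]
Hence $\pr(\F^c)\le2\delta$. On $\F$, convexity gives $e^{-\psi(w)}\le e\cdot e^{-\psi(w+ta)}$ for $0\le t\le\delta$. For every $F\ge0$, it follows that
\begin{equation}\label{eq:shift}
\E[1_\F\,F(w+ta,a)]\le e\,\E F(w,a),\qquad 0\le t\le\delta .
\end{equation}

\emph{Step 2: three points.} Put $X_0=\nabla\psi(w)$, $X_1=\nabla\psi(w+\delta a)$ and $\bar X=(X_0+X_1)/2$. For fixed $a$, the map $w\mapsto\bar X$ is the gradient of a strictly convex function, so it is injective. It takes values in $\Omega$. By convexity of $V$, concavity of $\log\det$, and \eqref{eq:ma}, on $\F$ we have
\[
e^{-V(\bar X)}\det\frac{H(w)+H(w+\delta a)}2\ \ge\ e^{-(\psi(w)+\psi(w+\delta a))/2}\ \ge\ e^{-1}e^{-\psi(w)} .
\]
A change of variables gives $\E[1_\F F(\bar X)]\le e\int F\,d\mu$ for $F\ge0$. By \eqref{eq:shift}, the same holds for $X_0$ and $X_1$.

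Let $v=(X_1-X_0)/\delta$ and $\bar q=q_N-\Tr N$. Then
\[
\tfrac12\delta^2\,v^TNv=\bar q(X_0)+\bar q(X_1)-2\bar q(\bar X).
\]
Since $\int|\bar q|\,d\mu\le\sigma(N)$, we conclude that
\begin{equation}\label{eq:second}
\E\big[1_\F\,|v^TNv|\big]\le C\delta^{-2}\sigma(N).
\end{equation}

\emph{Step 3: from $v$ to $Ha$.} Write $\partial_aH=\sum_ia_i\partial_iH$. Taylor's formula gives
\[
v-Ha=\int_0^\delta(1-t/\delta)\,\partial_aH(w+ta)\,a\,dt .
\]
At every point, $|(\partial_aH)a|_N\le\big\||N|^{1/2}(\partial_aH)H^{-1/2}\big\|_F\,(a^THa)^{1/2}$. The first factor has second moment $\fD(|N|,B)\le2$, and the second has second moment $\Tr B=1$. By \eqref{eq:shift} and Cauchy--Schwarz, $\E[1_\F|v-Ha|_N]\le C\delta$. The event $\F'=\F\cap\{|v-Ha|_N\le\sqrt\delta\}$ therefore has probability at least $1-C\sqrt\delta$.

On $\F'$ we have $|Z|\le|v^TNv|+2\sqrt\delta\,|Ha|_N+\delta$. On its complement we use $|Z|\le|Ha|_N^2$ and H\"older's inequality. By \eqref{eq:ui} and \eqref{eq:second},
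\[
\E|Z|\le C\delta^{-2}\sigma(N)+C\sqrt\delta+C\delta^{1/6}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qvp}]
(a) Apply Lemma~\ref{lem:mid} with $B=M_+$ and with $B=M_-$, taking $\delta$ to be a small absolute constant. This gives $|\fS(N,M)|\le C\sigma(N)\|M\|_*+\frac18\|N\|_F\|M\|_F$. By \eqref{eq:twosided}, $\fS$ is an inner product and $|\fS(M-N,M)|\le2\|M-N\|_F\|M\|_F$. Using $\|N\|_F\le\|M\|_F+\|M-N\|_F$, we get
\[
\tfrac14\|M\|_F^2\le\fS(M,M)\le C\sigma(N)\|M\|_*+\tfrac18\|M\|_F^2+3\|M-N\|_F\|M\|_F .
\]
The last term is at most $\frac1{16}\|M\|_F^2+36\|M-N\|_F^2$, which proves \eqref{eq:qvp}. The choice $N=M$ gives \eqref{eq:var}. The eigenvalue bound follows from $\|M\|_*\le\sqrt p\,\|M\|_F$.

(b) For symmetric $M$, put $v=M\nabla\psi$ and
\[
\Xi=\langle v,\nabla\psi\rangle-\operatorname{div}v=\big(q_M(\nabla\psi)-\Tr M\big)-\langle M,H-I\rangle .
\]
The functions $\nabla\psi$ and $H$ are bounded. Since also $\fD(I,I)<\infty$, the third derivatives of $\psi$ are square integrable. We may therefore integrate by parts against $e^{-\psi}$, and we obtain
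\begin{align*}
\E\,\Xi^2=\E\langle v,\nabla\Xi\rangle&=2\,\E[v^THv]-\E\sum_{i,j,l}v_lM_{ij}\,\partial_jH_{il},\\
\E\sum_{i,j,l}v_lM_{ij}\,\partial_jH_{il}&=\E[v^THv]-\fS(M,M).
\end{align*}
Thus $\E\,\Xi^2=\E[v^THv]+\fS(M,M)\ge\frac14\|M\|_F^2$. If $\|M\|_F=1$ and $\sigma(M)<1/4$, the triangle inequality forces $\E\langle M,H-I\rangle^2\ge1/16$. For $k$ orthonormal matrices of this kind, Bessel's inequality gives
\[
k/16\le\E\|H-I\|_F^2=\fS(I,I)-p\le p. \qedhere
\]
\end{proof}

\subsection{Identifiability and lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:it}]
By (F1) and the Paley--Zygmund inequality, $\mu\{|q_M|\ge\frac12\E|q_M|\}\ge c$ for every $M$. The sets $\{x:|q_M(x)|\ge1\}$ with $M$ of rank at most $2r$ are described by two quadratic inequalities in $O(pr)$ parameters. Their VC dimension is $O(pr)$, by Warren's theorem \cite{warren}. By the VC and bounded differences inequalities, with probability at least $1-e^{-cm}$ the empirical measure of every such set is within a small constant of its probability. Rescaling $M$ and using (F1) and \eqref{eq:var}, we get
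\[
\tfrac1m\|\A(M)\|_1\ge c\,\E|q_M|\ge c\,\sigma(M)\ge c\|M\|_*/r
\]
for every $M$ of rank at most $2r$. Apply this to $M=\widehat L-L_*$, for which $\|\A(M)\|_1\le2\|e\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
\emph{Step 1: expansion.} Let $\ell_k$ be the orthonormal polynomials of the $\chi^2_r$ law, so that $\ell_0=1$ and $\ell_1(y)=(y-r)/\sqrt{2r}$. Put $h_{k,U}(x)=\ell_k(\|U^Tx\|_2^2)$, and let $g\sim\mathcal N(0,I_p)$. For a polynomial $F$ on $\R^p$, the conditional expectation $\E[F(g)\mid\|U^Tg\|_2^2=y]$ is a polynomial in $y$ of degree at most $\frac12\deg F$. It therefore equals $\sum_k\ell_k(y)\,\E[F(g)h_{k,U}(g)]$. It also follows that $h_{k,U}$ is orthogonal to all polynomials of degree below $2k$, so it lies in the Hermite space of degree $2k$.

Under $\pr$, given $U$ and the labels, the $x_i$ are independent, and each has the law of $g$ conditioned on $\|U^Tg\|_2^2=y_i$. Hence $\E_\pr f=\E_\Q[f\Lambda]$, where
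\[
\Lambda=\E_U\sum_{k_1+\dots+k_m\le D/2}\ \prod_i\ell_{k_i}(y_i)\,h_{k_i,U}(x_i).
\]
By Cauchy--Schwarz, it suffices to show that $\E_\Q\Lambda^2\le2^{r^2/2}$. Let $U'$ be an independent copy of $U$. Put $a_k=\E\,\ell_k(y_1)^2$ and $\beta_k=\E_g[h_{k,U}(g)h_{k,U'}(g)]$. Orthogonality of distinct Hermite spaces gives
\[
\E_\Q\Lambda^2=\E_{U,U'}\sum_{k_1+\dots+k_m\le D/2}\ \prod_ia_{k_i}\beta_{k_i}.
\]

\emph{Step 2: the coefficients.} Let $t=\|U^TU'\|_F^2$. Then $\beta_1=t/r$, and \eqref{eq:ball} gives $a_1=2/(r+4)$. For general $k$, identify the Hermite space of degree $2k$ isometrically with symmetric tensors. Then $h_{k,U}$ corresponds to $U^{\otimes2k}T$ for a unit tensor $T$ that does not depend on $U$. So $|\beta_k|\le\|U^TU'\|_2^{2k}\le t^k$.

The density of $y_1$ relative to $\chi_r^2$ is proportional to $e^{y/2}$ on $[0,r+2]$, so it is largest at $r+2$. At that point the density of $y_1$ is at most $1/2$, and that of $\chi^2_r$ is at least $c/\sqrt r$ by Stirling's formula. Hence $a_k\le C\sqrt r$ for all $k$.

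It follows that $\E_\Q\Lambda^2\le\E\,\Pi(t)$, where $\Pi$ is the part of degree at most $D/2$ of the power series
\[
\Big(1+\frac{2t}{r^2}+C\sqrt r\sum_{k\ge2}t^k\Big)^m .
\]

\emph{Step 3: averaging over the overlap.} Let $t_0=c'r^{-5/2}$ for a small absolute constant $c'$. For $t\le t_0$, we have $\Pi(t)\le\exp(3mt/r^2)$. For $t>t_0$, nonnegativity of the coefficients gives $\Pi(t)\le(t/t_0)^{D/2}\Pi(t_0)$. In both cases, the assumptions on $m$ and $D$ imply
\[
\Pi(t)\le\exp\Big(\frac{3mt}{r^2}+\frac{Dt}{2t_0}\Big)\le e^{pt/16}.
\]
Realize $U'$ through the polar decomposition $W=U'(W^TW)^{1/2}$ of a standard Gaussian $p\times r$ matrix. The two factors are independent, and by symmetry $\E[W\mid U']=\alpha U'$ for a scalar $\alpha$. This scalar is at least the expected smallest singular value of $W$, so $\alpha\ge\sqrt p-\sqrt r\ge\sqrt p/2$ \cite[Theorem 5.32]{versh}. By Jensen's inequality,
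\[
\E\,e^{pt/16}\le\E\,e^{\alpha^2t/4}\le\E\,e^{\|U^TW\|_F^2/4}=2^{r^2/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nuc}]
(a) If $m\ge p(p+1)/2$, then $\A$ is almost surely injective, because $\mu$ has a density. Otherwise $m\ge Cpr^2$, and \eqref{eq:key} holds with the stated probability. Suppose that $\A(E)=0$ and $\|L_*+E\|_*\le\|L_*\|_*$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $E$. Mirsky's inequality gives $\|L_*+E\|_*\ge\|L_*\|_*-\sum_{i\le r}s_i+\sum_{i>r}s_i$. Hence $\|E\|_*^2\le4r\|E\|_F^2\le Cc_1\|E\|_*^2$, and so $E=0$.

(b) Let $x=(z,z',g)$ have independent blocks. Here $z$ and $z'$ are uniform on the isotropic ball in $\R^{r/2}$, and $g$ is standard Gaussian in $\R^n$ with $n=p-r$. Take $L_*=\mathrm{diag}(I,-I,0)$, so that $\|L_*\|_*=r$. The labels are independent of the $g_i$, and $\E y_i^2\le8$ by \eqref{eq:ball}.

Put $\theta_i=g_i/\|g_i\|_2$ and $u_i=y_i/\|g_i\|_2^2$. Then $\E\|u\|_2^2\le Cm/n^2$. On the event in (F5), the equations $\theta_i^TM\theta_i=u_i$ have a symmetric solution with $\|M\|_F^2\le2\|u\|_2^2$. The matrix $\mathrm{diag}(0,0,M)$ fits the data. With probability at least $0.9$, its nuclear norm is at most $\sqrt n\,\|M\|_F\le C\sqrt{m/p}<r$.
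\end{proof}

\subsection{Running time analysis}\label{sec:time}

\noindent\textbf{Running time of FW-ROM.} We store $L_t$ and $\Delta$ as sums of rank-one matrices and maintain the vector $\A(\Delta)$. Computing $d$ costs $O(mpr)$ per stage, and updating $\A(\Delta)$ costs $O(mp)$ per step. A product $Gu$ is a weighted sum of the vectors $\langle x_i,u\rangle x_i$, so it also costs $O(mp)$.

By \eqref{eq:emp}, $\|G\|_2\le2$. We apply (F4) to $3I+G$ and $3I-G$, with $\varepsilon=\eta/5$ and failure probability $\xi/(2KJ)$. The better of the two outputs gives the required $W$ after $O(\sqrt r\log(2pK/\xi))$ products, with no assumption on spectral gaps. Each stage has $J=O(r^2\log2r)$ such steps.

The input of $\mathcal P_r$ is a sum of at most $J+r$ rank-one matrices. A QR factorization and a dense eigendecomposition of size at most $\min\{p,J+r\}$ compute the projection in $O(pJ^2)$ operations, which is of lower order. Summing over the $K$ stages gives the bound in Theorem~\ref{thm:fw}.

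\smallskip\noindent\textbf{Running time of BC-ROM.} The algorithm diagonalizes one operator of dimension $p(p+1)/2$. For each batch, it minimizes a convex function over a nuclear norm ball to constant accuracy. On the event \eqref{eq:emp}, this function is $O(\sqrt p)$-Lipschitz in the Frobenius norm, and the ball has Frobenius radius $\sqrt{2r}$. Hence $O(pr)$ projected subgradient steps suffice, each of polynomial cost.

\end{document}
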